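\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}

\newcommand{\C}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{How Many Eigenvalues of a Matrix Polynomial Can Be Specified, and in How Many Ways}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Suppose that only the constant coefficient of a complex $n\times n$ matrix polynomial of degree $m$ may be perturbed, where $n\ge 2$. We show that a fixed list of $r$ eigenvalues can be imposed on a generic polynomial exactly when $r\le\min\{n^2,(n-1)m+1\}$. For $r=n^2$ and $m\ge n+1$ only finitely many perturbations do so, and we derive an integral formula for their number. This number equals the degree of the Grassmannian ${\rm Gr}(n,2n)$, familiar from pole placement, if and only if $m\ge 2n-1$. Its ratio to that degree has a sharp threshold. The ratio tends to $1$ as $m-c_*n\to+\infty$ and to $0$ as $m-c_*n\to-\infty$, for an explicit constant $c_*\approx1.119$.
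\end{abstract}

\section{Introduction}

We ask how many eigenvalues of a matrix polynomial can be specified through its constant coefficient, and how many perturbations accomplish this. Let $n\ge2$, $m\ge1$, and
\[
P(\lambda):=\sum_{l=0}^m\lambda^lA_l,\qquad A_l\in\C^{n\times n},\quad \det A_m\ne0 .
\]
Given $\mu=(\mu_1,\dots,\mu_r)\in\C^r$, with repetitions allowed, put $g(\lambda):=\prod_{i=1}^r(\lambda-\mu_i)$ and
\[
{\mathcal D}(P,\mu):=\{\Delta\in\C^{n\times n}\;\mid\; g\ \text{divides}\ \det(P+\Delta)\}.
\]
For a finite nonempty set ${\mathbb S}\subset\C$, Karow and Mengi \cite{KM} introduced the distance
\[
\tau_r({\mathbb S}):=\inf\{\|\Delta\|_2\;\mid\;\Delta\in{\mathcal D}(P,\mu),\ \mu\in{\mathbb S}^r\}.
\]
We prove that, for fixed ${\mathbb S}$ and generic $P$, this distance is finite exactly when
\[
r\le r_*:=\min\{n^2,\ (n-1)m+1\}.
\]
When $r=n^2$ and $m\ge n+1$, the set ${\mathcal D}(P,\mu)$ is finite for generic $P$, and we determine its cardinality $N(n,m)$. A property is called generic if it holds outside a proper algebraic subset. That subset may depend on $\mu$ unless we say otherwise.

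The singular value formula for $\tau_r({\mathbb S})$ in \cite{KM} extends those for matrices \cite{Mal} and pencils \cite{KMNT}; see \cite{NP} for a recent survey. One of its hypotheses is that a certain $n\times r$ matrix has rank $r$. It therefore gives no information when $r>n$, although $P$ has $nm$ eigenvalues.

The closest earlier work is on pole placement, since $\Delta$ is a static output feedback for the system with transfer function $P^{-1}$. Brockett and Byrnes \cite{BB} proved that a generic system with $n$ inputs, $n$ outputs and $n^2$ states can be given any poles by
\[
d_n:=(n^2)!\prod_{j=0}^{n-1}\frac{j!}{(n+j)!}
\]
complex feedback matrices, counted with multiplicity. This is Schubert's degree of ${\rm Gr}(n,2n)$. Kim, Rosenthal and Wang \cite{KRW} extended the method to many inverse eigenvalue problems. It counts solutions in a Grassmannian, and requires that none lie at infinity. For $m\ge2$ the system $P^{-1}$ is not generic, as its first $m-1$ Markov parameters vanish. We show that $d_n$ is nevertheless the answer for $m\ge2n-1$. It is not the answer for any smaller degree, and for $n<m<c_*n$ only a fraction $O(1/(c_*n-m))$ of the $d_n$ solutions remains. We know of no earlier determination of $r_*$ for general $n$ and $m$, or of $N(n,m)$ for $m\le 2n-2$.

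Our approach starts from the observation that the coefficient of $\lambda^i$ in $\det(P+\Delta)$ involves only minors of $\Delta$ of order at most $n-\lceil i/m\rceil$. Generic equations of this shape are counted by a theorem of Kazarnovskii \cite{Kaz}. Our equations are far from generic, and the main task is to prove that they have the generic number of solutions all the same.

Section \ref{sec:minors} sets up the equations. Section \ref{sec:count} excludes solutions at infinity and obtains the main results (Theorems \ref{thm:main} and \ref{thm:spectrum}). Section \ref{sec:schubert} compares $N(n,m)$ with $d_n$ (Theorems \ref{thm:exact} and \ref{thm:threshold}), and Section \ref{sec:examples} gives examples. Two auxiliary estimates are proved in the appendices.

\section{Characterization of specified eigenvalues by minors}\label{sec:minors}

Write $[f]_i$ for the $i$th coefficient of a scalar polynomial $f$. For $0\le i<r$ let
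\begin{equation}\label{eq:ell}
\ell_i(f):=[f\bmod g]_i=[f]_i+\sum_{l\ge r}\alpha_{il}[f]_l ,
\end{equation}
where the $\alpha_{il}$ depend only on $\mu$. Then ${\mathcal D}(P,\mu)$ is the common zero set of
\[
f_i(\Delta):=\ell_i\big(\det(P+\Delta)\big),\qquad 0\le i<r .
\]
Let ${\mathcal L}_k$ be the span of the minors of $\Delta$ of order at most $k$, including the constant $1$. For $0\le i\le nm$ put
\[
j_i:=\lceil i/m\rceil,\qquad k_i:=n-j_i .
\]
The determinant of $P+\Delta$ is a signed sum of products of a minor of $P$, of some order $j$, and the complementary minor of $\Delta$. Such a product has degree at most $jm$ in $\lambda$, so $\ell_i$ annihilates it if $j<j_i$. Hence $f_i\in{\mathcal L}_{k_i}$ whenever $r\le nm$.

Evaluation embeds $\C^{n\times n}$ in $\prod_{k=1}^n{\mathbb P}({\mathcal L}_k^*)$. Let $X$ be the closure of the image; compare the compactification of Kausz \cite{Kausz}. The boundary $\partial X:=X\setminus\C^{n\times n}$ is closed and has dimension $n^2-1$. The elements of ${\mathcal L}_k$ are sections, without a common zero, of a line bundle $L_k$ on $X$.

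Concretely, suppose that $\Delta_\nu\to\xi\in\partial X$. An element $f\in{\mathcal L}_k$ vanishes at $\xi$ as a section of $L_k$ exactly when $f(\Delta_\nu)$, divided by the largest modulus of a minor of $\Delta_\nu$ of order at most $k$, tends to zero. In particular the constants vanish on $\partial X$ if $k\ge1$.

Denote the intersection number $L_{a_1}\cdots L_{a_{n^2}}$ by $\langle a_1,\dots,a_{n^2}\rangle$. We use two standard facts \cite{Ful}.
\begin{enumerate}
\item[\bf (a)] If $n^2$ sections from ${\mathcal L}_{a_1},\dots,{\mathcal L}_{a_{n^2}}$ have no common zero on $\partial X$, then they have finitely many common zeros in $\C^{n\times n}$. Counted with multiplicity, their number is $\langle a_1,\dots,a_{n^2}\rangle$.
\item[\bf (b)] Generic sections have only simple common zeros, and these are invertible matrices.
\end{enumerate}
Simple zeros persist under small perturbations, so $\langle a_1,\dots,a_{n^2}\rangle$ is nondecreasing in each argument. Moreover $\langle1,\dots,1\rangle=1$, and $\langle n,\dots,n\rangle=d_n$ because the minors of $\Delta$ are the Pl\"ucker coordinates of the row space of $[\,I\ \ \Delta\,]$.

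The space ${\mathcal L}_k$ consists of the matrix elements of the representation $\bigoplus_{l\le k}\Lambda^l\C^n$ of ${\rm GL}_n$, whose weight polytope is
\[
\Pi_k:=\{x\in[0,1]^n\;\mid\; x_1+\dots+x_n\le k\}.
\]
Kazarnovskii's theorem \cite{Kaz}, \cite[Theorem 4.6]{KK} therefore specializes as follows.

\begin{theorem}[\textbf{Kazarnovskii}]\label{thm:kaz}
Let $a_1,\dots,a_{n^2}\in\{0,\dots,n\}$. For $t_1,\dots,t_{n^2}\ge0$ the quantity
\begin{equation}\label{eq:integral}
\frac{1}{n!\,\prod_{j=1}^{n-1}(j!)^2}\int_{t_1\Pi_{a_1}+\dots+t_{n^2}\Pi_{a_{n^2}}}\ \prod_{b<b'}(x_b-x_{b'})^2\,dx
\end{equation}
is a homogeneous polynomial of degree $n^2$ in $t$. Its coefficient of $t_1t_2\cdots t_{n^2}$ is $\langle a_1,\dots,a_{n^2}\rangle$.
\end{theorem}

Let $S_l(x)$ be the sum of the $l$ largest entries of $x$. The \emph{Legendre ensemble} is the random point $x\in[0,1]^n$ with density proportional to $\prod_{b<b'}(x_b-x_{b'})^2$.

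\begin{corollary}\label{cor:prob}
Let $K_1,\dots,K_{n^2}$ be independent copies of a random variable $K$ with values in $\{0,\dots,n\}$, and let $x$ be the Legendre ensemble. Then
\[
\E\,\langle K_1,\dots,K_{n^2}\rangle=d_n\cdot\Pr\big\{\,l-S_l(x)\ge\E(l-K)_+\ \text{ for } l=1,\dots,n\big\}.
\]
\end{corollary}
\begin{proof}
Let $p_k=\Pr\{K=k\}$. By polarization, the left side is a constant, depending only on $n$, times the integral of $\prod(x_b-x_{b'})^2$ over $\sum_kp_k\Pi_k$. The polytope $\Pi_k$ is the polymatroid with rank function $\min\{k,|I|\}$, and rank functions add under Minkowski sums. Hence
\[
\sum_kp_k\Pi_k=\{x\ge0\;\mid\; S_l(x)\le\E\min\{K,l\}\ \text{ for } l=1,\dots,n\}\subseteq[0,1]^n .
\]
The choice $K\equiv n$ identifies the constant.
\end{proof}

\section{Derivation of the Counting Formula}\label{sec:count}

Let ${\mathcal V}$ be the vector space of all $n\times n$ matrix polynomials of degree at most $m$. We write $P_I$ for the principal submatrix of $P$ with index set $I$, and $P_{(j)}$ for the leading $j\times j$ submatrix.

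We shall twice use the following principle \cite[Section 15.8]{Eis}. Give the variables of a polynomial system positive rational weights, and replace each polynomial by its \emph{initial form}, the sum of its terms of largest weight. Then the dimension of the zero set does not decrease.

\subsection{Coefficients of Leading Principal Minors}

The next lemma describes the equations that will appear at infinity. Its proof uses antidiagonal initial terms, a familiar device for determinantal ideals (see \cite{KnM}).

\begin{lemma}\label{lem:ci}
Let $1\le s\le n$, and define
\[
q_i(P):=\big[\det P_{(\max\{j_i,s\})}\big]_i,\qquad 0\le i\le nm .
\]
The common zero set of any $r$ of these polynomials has codimension $r$ in ${\mathcal V}$.
\end{lemma}
\begin{proof}
The $q_i$ are homogeneous of positive degree, so every component of such a zero set contains the origin. Adding one more $q_i$ lowers the dimension by at most one. It thus suffices to show that all $nm+1$ polynomials define a set of codimension at least $nm+1$.

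Put $R(z):=z^mP(1/z)$ and $B:=R_{(s)}$. The equations say that
\begin{equation}\label{eq:rev}
\det B\equiv0,\qquad z^m\ \text{divides}\ \det R_{(s+k)}\quad (k=1,\dots,n-s).
\end{equation}
Let $\delta_l$ be the least order of vanishing at $z=0$ of the $l\times l$ minors of $B$. We set $\delta_l=\infty$ if all these minors are zero, and $\delta_l=0$ for $l\le0$. Only finitely many sequences $(\delta_l)$ occur. By Theorem \ref{thm:codim} in the appendix, the singular $B$ with a given sequence have codimension at least
\begin{equation}\label{eq:base}
sm+1+\sum_{l=1}^{s-1}\min\{m,\delta_l\}.
\end{equation}

Fix such a $B$, and regard the coefficients of the entries $R_{ab}$ with $\max\{a,b\}>s$ as the unknowns. Replacing $R$ by ${\rm diag}(U,I)\,R\,{\rm diag}(V,I)$, with $U,V\in{\rm GL}_s$, preserves (\ref{eq:rev}) and changes the unknowns linearly. For generic $U$ and $V$, the trailing principal $l\times l$ minor $T_l$ of $UBV$ has order exactly $\delta_l$ for every $l$. Indeed, for each $l$ this is a Zariski open condition, and suitable permutation matrices satisfy it. We assume that $B$ has this property, and set $T_l=1$ for $l\le0$.

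Give every coefficient of an unknown entry $R_{ab}$ the weight $\max\{a,b\}\,\epsilon^{\min\{a,b\}}$, with $\epsilon>0$ small and rational. Let $j=s+k$. A term of largest weight in $\det R_{(j)}$ must use the positions $(1,j)$ and $(j,1)$, then $(2,j-1)$ and $(j-1,2)$, and so on, for as long as these positions lie outside $B$. The indices left over are $k+1,\dots,s$. The part of largest weight is therefore
\[
\pm\,T_{s-k}\prod_{a+b=j+1,\ \max\{a,b\}>s}R_{ab}.
\]
Each coefficient of this product is either zero or the initial form of the corresponding coefficient of $\det R_{(j)}$.

The product is divisible by $z^m$ exactly when the orders of its factors $R_{ab}$ sum to at least $m-\min\{m,\delta_{s-k}\}$. This defines a finite union of coordinate subspaces of that codimension. Different values of $k$ involve disjoint unknowns. So, for fixed $B$, the conditions (\ref{eq:rev}) have codimension at least
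\[
\sum_{k=1}^{n-s}\big(m-\min\{m,\delta_{s-k}\}\big)\ \ge\ (n-s)m-\sum_{l=1}^{s-1}\min\{m,\delta_l\}.
\]
Adding (\ref{eq:base}) gives $nm+1$.
\end{proof}

\subsection{The Equations at Infinity}

\begin{lemma}\label{lem:infinity}
Let $\mu\in\C^r$ with $1\le r\le(n-1)m+1$, and let $\xi\in\partial X$. Consider the set of $P\in{\mathcal V}$ for which each $f_i$, $0\le i<r$, vanishes at $\xi$ as a section of $L_{k_i}$. This set is empty or has codimension at least $r$.
\end{lemma}
\begin{proof}
Choose $\Delta_\nu\to\xi$, with singular value decompositions $\Delta_\nu=U_\nu\Sigma_\nu V_\nu^*$. Order the singular values increasingly, $\sigma_1\le\dots\le\sigma_n$, suppressing the index $\nu$. After passing to a subsequence, we have the following for some $0\le s<n$:
\begin{itemize}
\item $U_\nu\to U$ and $V_\nu\to V$;
\item ${\rm diag}(\sigma_1,\dots,\sigma_s)$ has a finite limit $\Sigma'$;
\item $\sigma_a\to\infty$ for $a>s$.
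\end{itemize}
The largest modulus of a minor of $\Delta_\nu$ of order at most $k_i$ is then within constant factors of $\prod_{a>j}\sigma_a$, where $j:=\max\{j_i,s\}$.

Put $P^\nu:=U_\nu^*PV_\nu$. Up to a factor of modulus one,
\[
f_i(\Delta_\nu)=\sum_{|I|\ge j_i}\ell_i(\det P^\nu_I)\prod_{a\notin I}\sigma_a .
\]
We make the linear change of variables that renames $\lim P^\nu=U^*PV$ as $P$. Now divide by $\prod_{a>j}\sigma_a$ and let $\nu\to\infty$.

If $j_i\le s$, only the subsets $I\subseteq\{1,\dots,s\}$ contribute, and the limit is $\ell_i\big(\det(P_{(s)}+\Sigma')\big)$.

If $j_i>s$, the terms with $|I|>j$ are $O(1/\sigma_{j+1})$ and disappear. For $|I|=j$ the ratio $\prod_{a\notin I}\sigma_a/\prod_{a>j}\sigma_a$ lies in $[0,1]$, and it equals $1$ for $I=\{1,\dots,j\}$. We pass to a subsequence along which all these ratios converge.

In both cases, the vanishing of $f_i$ at $\xi$ is an equation of the form
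\begin{equation}\label{eq:limit}
\ell_i\Big(\det P_{(j)}+\sum_{|I|\le j,\ I\ne\{1,\dots,j\}}\omega_I\det P_I\Big)=0,
\end{equation}
with constants $\omega_I$ that do not depend on $P$.

If $s=0$, the equation for $i=0$ reads $\ell_0(1)=0$, which is false. Suppose that $s\ge1$. Give the $(a,b)$ entry of $A_l$ the weight $W-l-a$, with $W$ a large integer. Every monomial of $[\det P_I]_l$ then has weight $W|I|-l-\sum_{a\in I}a$. By (\ref{eq:ell}), only $l=i$ and $l\ge r>i$ occur in (\ref{eq:limit}). The largest weight is thus attained only for $I=\{1,\dots,j\}$ and $l=i$. Since $i\le jm$, the polynomial $q_i$ is nonzero, so it is the initial form of (\ref{eq:limit}). Lemma \ref{lem:ci} completes the proof.
\end{proof}

\subsection{Simplicity of the Solutions}

\begin{lemma}\label{lem:smooth}
Let $r\le nm$ and ${\mathcal Y}:=\{P\in{\mathcal V}\mid\det A_m\ne0,\ g\text{ divides }\det P\}$. The map $P\mapsto\det P\bmod g$ has Jacobian of rank $r$ on a dense Zariski open subset of ${\mathcal Y}$. In particular ${\mathcal Y}$ has codimension $r$.
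\end{lemma}
\begin{proof}
The differential at $P\in{\mathcal Y}$ is $E\mapsto{\rm tr}({\rm adj}(P)E)\bmod g$. A matrix polynomial $E$ of any degree can be written as $PQ+E'$ with $\deg E'<m$, and ${\rm tr}({\rm adj}(P)PQ)=\det P\cdot{\rm tr}\,Q$ is divisible by $g$. The image of the differential is therefore the ideal of $\C[\lambda]/(g)$ generated by the entries of ${\rm adj}(P)$. It is the whole ring if every $P(\mu_i)$ has rank $n-1$.

To see that such $P$ are dense in ${\mathcal Y}$, we use standard pairs \cite{GLR}. Let $C$ be the block companion matrix of $A_m^{-1}P$, and let $J=[\,I\ 0\ \cdots\ 0\,]$. Filling the superdiagonal of the Jordan form of $C$ with small entries gives a nearby nonderogatory $C'$ with the same characteristic polynomial. The matrix $H$ with block rows $J,JC',\dots,J(C')^{m-1}$ is close to the identity, and $HC'H^{-1}$ is again a block companion matrix. Together with $A_m$ it defines a polynomial near $P$ with the same determinant, all of whose eigenvalues have geometric multiplicity one.
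\end{proof}

\subsection{Main Result}

Fix $\mu\in\C^r$ with $r\le r_*$, so that $k_0,\dots,k_{r-1}\ge1$. Complete $f_0,\dots,f_{r-1}$ to a square system by adjoining affine functions $h\in{\mathcal L}_1^{\,n^2-r}$. As in \cite{KRW}, we count the dimension of an incidence set.

By Lemma \ref{lem:infinity}, the pairs $(P,h)$ for which this system vanishes at a given $\xi\in\partial X$ have codimension at least $r+(n^2-r)=n^2$. Since $\dim\partial X=n^2-1$,
\begin{equation}\label{eq:noinf}
\text{for generic $(P,h)$ the system has no zero on $\partial X$.}
\end{equation}
By (a), it then has $\langle k_0,\dots,k_{r-1},1,\dots,1\rangle\ge1$ zeros, counted with multiplicity.

These zeros are simple for generic $(P,h)$. Indeed, the solution triples $(\Delta,P,h)$ with $\det A_m\neq0$ are parametrized by $\Delta$, by $P+\Delta\in{\mathcal Y}$, and by the linear parts of $h$. By Lemma \ref{lem:smooth} they form a variety of the same dimension as the space of pairs $(P,h)$. The Jacobian of the system with respect to $(\Delta,P,h)$ has full rank outside a subvariety of smaller dimension, and a generic fibre of the projection to $(P,h)$ misses that subvariety. By Sard's theorem, the Jacobian with respect to $\Delta$ is nonsingular throughout a generic fibre.

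Thus, for generic $P$, a generic affine subspace of dimension $r$ meets ${\mathcal D}(P,\mu)$ in exactly $\langle k_0,\dots,k_{r-1},1,\dots,1\rangle$ points. Every component of ${\mathcal D}(P,\mu)$ has dimension at least $n^2-r$, so this determines its dimension and degree.

It remains to treat $r>r_*$.
\begin{itemize}
\item If $r>nm$, then ${\mathcal D}(P,\mu)$ is clearly empty.
\item If $(n-1)m+1<r\le nm$, then $k_{r-1}=0$, so $f_{r-1}$ is the constant $\ell_{r-1}(\det P)$. This is nonzero for generic $P$, because every scalar polynomial of degree at most $nm$ is the determinant of a diagonal element of ${\mathcal V}$.
\item If $n^2<r\le nm$, the polynomials with ${\mathcal D}(P,\mu)\ne\emptyset$ form the set ${\mathcal Y}+\C^{n\times n}$. Its codimension is at least $r-n^2>0$.
\end{itemize}
We have proved the following theorem.

\begin{theorem}[\textbf{Number of Perturbations with Specified Eigenvalues}]\label{thm:main}
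Let $n\ge2$ and $m,r\ge1$, and fix $\mu\in\C^r$. The following hold for generic $P\in{\mathcal V}$.
\begin{enumerate}
\item[\bf (i)] The set ${\mathcal D}(P,\mu)$ is nonempty if and only if $r\le\min\{n^2,(n-1)m+1\}$.
\item[\bf (ii)] In that case it has pure dimension $n^2-r$ and degree $\langle k_0,\dots,k_{r-1},1,\dots,1\rangle$.
\item[\bf (iii)] If $r=n^2$ and $m\ge n+1$, it consists of exactly
\[
N(n,m):=\langle k_0,\dots,k_{n^2-1}\rangle,\qquad k_i=n-\lceil i/m\rceil,
\]
distinct matrices. This is the coefficient of $t_1\cdots t_{n^2}$ in (\ref{eq:integral}) for $a_{i+1}=k_i$.
\end{enumerate}
\end{theorem}

Since ${\mathbb S}^r$ is finite, part (i) shows that for generic $P$ the distance $\tau_r({\mathbb S})$ is finite exactly when $r\le r_*$.

\subsection{Specifying the Whole Spectrum}

For $m\le n+1$ the generic set can be chosen independently of the specified eigenvalues.

\begin{theorem}[\textbf{Attainable Spectra}]\label{thm:spectrum}
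Let $n\ge2$ and $1\le m\le n+1$. A generic $P\in{\mathcal V}$ has the following property. For every scalar polynomial $f$, the equation $\det(P+\Delta)=f$ has a solution $\Delta$ if and only if
\[
\deg(f-\det P)\le(n-1)m .
\]
If $m=n+1$, every such equation has $N(n,n+1)$ solutions, counted with multiplicity. If $m>n+1$, no $P$ has this property.
\end{theorem}
\begin{proof}
The degree condition is necessary because $k_i=0$ for $i>(n-1)m$. For sufficiency take $r=(n-1)m+1\le n^2$ and $\mu=0$, so that $\ell_i=[\,\cdot\,]_i$. For generic $P$ choose $h$ as in (\ref{eq:noinf}). Replacing each $f_i$ by $f_i-[f]_i$ changes nothing on $\partial X$, where the constants vanish. Hence (a) applies for every $f$. When $m=n+1$ there is no $h$, and the count is $N(n,n+1)$. When $m>n+1$, the admissible $f$ form an affine space of dimension $(n-1)m+1>n^2$.
\end{proof}

In other words, for $m\le n+1$ and generic $P$, the first $m-1$ power sums of the eigenvalues are the only constraints on the spectrum of $P+\Delta$.

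\section{Comparison with the Degree of the Grassmannian}\label{sec:schubert}

By monotonicity, $N(n,m)$ is nondecreasing in $m$ and at most $d_n$.

\subsection{When the Two Numbers Agree}

\begin{theorem}\label{thm:exact}
Let $n\ge2$ and $m\ge n+1$. Then $N(n,m)=d_n$ if and only if $m\ge2n-1$. For $n\ge3$,
\[
N(n,2n-2)=d_n-\binom{2n-2}{n-1}\prod_{i=1}^{(n-1)^2}\Big\lceil\frac{i}{2n-2}\Big\rceil .
\]
\end{theorem}
\begin{proof}
Take generic $\varphi_i\in{\mathcal L}_{k_i}$ for $0\le i<n^2$. They have $N(n,m)$ common zeros in $\C^{n\times n}$, all simple. Regard them as hyperplane sections of ${\rm Gr}(n,2n)$, whose points are the row spaces of full rank matrices $[\,Z_1\ Z_2\,]$. Then ${\mathcal L}_k$ is spanned by the Pl\"ucker coordinates that use at most $k$ columns of $Z_2$.

The complement of $\C^{n\times n}$ is the union of the sets $O_s:=\{{\rm rank}\,Z_1=s\}$ for $0\le s<n$, and $\dim O_s=s(2n-s)$. On $O_s$ the space ${\mathcal L}_k$ has no common zero if $k\ge n-s$, and vanishes identically otherwise. The number of indices with $k_i\ge n-s$ is $\min\{n^2,sm+1\}$. This exceeds $\dim O_s$ if $s=0$ or $m\ge2n-s$, and then the $\varphi_i$ have no common zero on $O_s$. For $m\ge2n-1$ this covers every $s$, so $N(n,m)=d_n$.

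For $m=2n-2$ only $O_1$ remains. It is covered by charts which, up to column permutations within $Z_1$ and $Z_2$, have the form
\[
[\,Z_1\ Z_2\,]=\left[\begin{array}{cc|cc}1&u&w&0\\0&E&v&I\end{array}\right],\qquad E\in\C^{(n-1)\times(n-1)},
\]
with $O_1=\{E=0\}$. On $O_1$ the only nonzero Pl\"ucker coordinates are, up to sign, $w$ and the products of an entry of $(1,u)$ with an entry of $(1,v^T)$. So $O_1$ is the cone over the Segre variety ${\mathbb P}^{n-1}\times{\mathbb P}^{n-1}$, with its vertex removed. The sections $\varphi_1,\dots,\varphi_{2n-2}$ cut out $\binom{2n-2}{n-1}$ lines of this cone, and $\varphi_0$ cuts each line once. These intersections are transversal in $O_1$, and the other $\varphi_i$ vanish identically on $O_1$.

We compute the multiplicity of each of these points. For $1\le i\le(n-1)^2$, the section $\varphi_{m+i}$ lies in ${\mathcal L}_{n-1-e}$, where $e=\lceil i/m\rceil$. By Laplace expansion, its form of lowest order at the point is a linear combination of the $e\times e$ minors of $E$. Every such minor is a Pl\"ucker coordinate in ${\mathcal L}_{n-1-e}$ up to sign, so the combination is generic.

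The matrices $E$ of rank $\rho\ge1$ form a cone of dimension $\rho(m-\rho)$. On this cone the $e\times e$ minors have no common zero if $e\le\rho$. The number of our forms with $e\le\rho$ is $\min\{\rho m,(n-1)^2\}\ge\rho(m-\rho)$. Hence the forms vanish simultaneously only at $E=0$.

Together with the transversality above, this shows that the tangent cones of the $n^2$ hypersurfaces meet only at the origin. The intersection multiplicity is then the product of the orders \cite[Corollary 12.4]{Ful}, namely $\prod_i\lceil i/m\rceil$. Subtracting these contributions from $d_n$ gives the formula. Monotonicity in $m$ gives $N(n,m)<d_n$ for all $m\le2n-2$.
\end{proof}

\subsection{A Sharp Threshold}

For $u\in[0,1]$ and $c\ge1$ define
\[
\Phi(u):=\int_0^u\sin^2\frac{\pi v}2\,dv=\frac u2-\frac{\sin\pi u}{2\pi},\qquad
\Phi_c(u):=\frac{(1-c+cu)_+^2}{2c},
\]
and let
\begin{equation}\label{eq:cstar}
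c_*:=\min\{c\ge1\;\mid\;\Phi_c\le\Phi\ \text{ on }[0,1]\}.
\end{equation}
The inequality fails for $c=1$ near $u=0$, and it holds strictly on $(0,1]$ for $c=2$. For $c$ near $c_*$, the function $\Phi_c$ vanishes on $[0,u_1]$, where $u_1:=(1-1/c_*)/2>0$. By minimality of $c_*$ there is therefore a $u_*\ge u_1$ with $\Phi_{c_*}(u_*)=\Phi(u_*)$, and $1<c_*<2$. Numerically, $c_*\approx1.119$ and $u_*\approx0.348$.

Since $c\,\Phi_c(u)$ is nonincreasing in $c$, we have
\begin{equation}\label{eq:slack}
\Phi_c(u_*)\ge\frac{c_*}{c}\,\Phi(u_*)\quad(c\le c_*),\qquad\quad
\Phi_c\le\frac{c_*}{c}\,\Phi\quad(c\ge c_*).
\end{equation}

\begin{theorem}[\textbf{Threshold for the Number of Perturbations}]\label{thm:threshold}
There is an absolute constant $C$ such that, for all $n\ge2$ and $m\ge n+1$,
\[
\frac{N(n,m)}{d_n}\le\frac{C}{c_*n-m}\quad\text{if } m<c_*n,\qquad
\frac{N(n,m)}{d_n}\ge1-\frac{C}{m-c_*n}\quad\text{if } m>c_*n .
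\]
\end{theorem}
\begin{proof}
Put $c=m/n$ and $t=|m-c_*n|$. By Theorem \ref{thm:exact} we may assume that $c<2$, and hence that $t\le n$. By enlarging $C$ we may also assume that $t$, and therefore $n$, exceeds any given absolute constant.

We first compare the numbers $k_i$ with two random samples. Let $\kappa(v)$ be the point of $[0,n]$ nearest to $n-\lceil v/m\rceil$. The function $\kappa$ is nonincreasing, and $\kappa(i)=k_i$ for $0\le i<n^2$. Let $U$ be uniform on $[0,n^2]$, and put
\[
K^\pm:=\kappa\big(U\mp n\sqrt t\,\big).
\]
Take $n^2$ independent copies of $U$ and sort them as $U_0\le\dots\le U_{n^2-1}$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas}, with probability at least $1-2e^{-2t}$ we have $|U_i-i|\le n\sqrt t$ for all $i$. In that event
\[
\kappa(U_i+n\sqrt t\,)\le k_i\le\kappa(U_i-n\sqrt t\,)\qquad\text{for all } i .
\]
The intersection numbers are symmetric, monotone, and lie in $[0,d_n]$. Corollary \ref{cor:prob} therefore gives
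\begin{equation}\label{eq:sandwich}
p^--2e^{-2t}\le \frac{N(n,m)}{d_n}\le p^++2e^{-2t},
\end{equation}
where $p^\pm$ is the probability that the Legendre ensemble satisfies
\begin{equation}\label{eq:event}
l-S_l(x)\ge\E(l-K^\pm)_+\qquad\text{for } l=1,\dots,n .
\end{equation}

Next we estimate both sides of (\ref{eq:event}). We have $|K^\pm-(n-U/m)|\le\sqrt t+1$, and a direct integration gives $\E(l-n+U/m)_+=n\Phi_c(l/n)$. Thus
\[
\big|\E(l-K^\pm)_+-n\Phi_c(l/n)\big|\le\sqrt t+1 .
\]
By Theorem \ref{thm:rigid} in the appendix, the random variable $Y:=\max_l|l-S_l(x)-n\Phi(l/n)|$ satisfies $\E Y\le5$. Put $\eta:=\Phi(u_1)/2>0$.

Suppose that $c<c_*$, and take $l=\lceil nu_*\rceil$. The function $\Phi_c$ is nondecreasing and $\Phi$ is $1$-Lipschitz, so (\ref{eq:slack}) yields
\[
n\Phi_c(l/n)-n\Phi(l/n)\ge\frac tc\,\Phi(u_*)-1\ge\eta t-1 .
\]
Hence (\ref{eq:event}) for $K^+$ forces $Y\ge\eta t-\sqrt t-2$. Markov's inequality gives $p^+=O(1/t)$.

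Suppose that $c>c_*$. For large $n$ we have
\[
K^-\ge n-n/c-\sqrt t-1\ge2nu_1-\sqrt n-1\ge nu_1 .
\]
So for $l\le nu_1$ the right side of (\ref{eq:event}) is zero, and the inequality holds. For $l>nu_1$, (\ref{eq:slack}) yields
\[
n\Phi(l/n)-n\Phi_c(l/n)\ge\frac tc\,\Phi(u_1)\ge\eta t .
\]
Hence (\ref{eq:event}) for $K^-$ can fail only if $Y\ge\eta t-\sqrt t-1$, and $1-p^-=O(1/t)$. In both cases (\ref{eq:sandwich}) completes the proof.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Polynomials of Small Size}

For $n=2$ we have $\det(P+\Delta)=\det P+{\rm tr}({\rm adj}(P)\Delta)+\det\Delta$. If $m\ge3$, specifying four eigenvalues amounts to three linear equations and one quadratic equation. This agrees with $N(2,m)=d_2=2$.

For $n=3$ and generic $P$, Theorems \ref{thm:main} and \ref{thm:exact} give the following values.
\[
\begin{array}{l|ccccc}
\text{degree } m&1&2&3&4&\ge5\\\hline
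\text{eigenvalues that can be specified}&3&5&7&9&9\\
\text{perturbations specifying nine eigenvalues}&0&0&0&36&42
\end{array}
\]
In the case $m=4$ there are four linear equations, four quadrics and one cubic, so B\'ezout's bound is $48$. The linear equations meet the matrices of rank one at infinity in six points, and the cubic is singular at each of them. This is consistent with $36=48-2\cdot6=42-6$.

For $n=4$ we obtain $N(4,6)=23864$, against $d_4=24024$.

\subsection{A Polynomial That Is Not Generic}

For $P(\lambda)=\lambda^mI$, the determinant of $P+\Delta$ is a polynomial of degree $n$ in $\lambda^m$. No more than $n$ numbers with distinct $m$th powers can be among its roots. So for $m\ge2$ the genericity assumption in Theorem \ref{thm:main} cannot be dropped.

\section{Concluding Remarks}

For a generic polynomial we determined the largest $r$ for which the distance $\tau_r({\mathbb S})$ is finite. For $m\ge n+1$ we also counted the perturbations over which $\tau_{n^2}({\mathbb S})$ is a minimum: there are $N(n,m)$ of them for each list of eigenvalues.

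Several questions remain. We have no explicit description of the exceptional polynomials, and our results concern complex perturbations only. We give no singular value formula for the distance when $n<r\le r_*$. Finally, Theorem \ref{thm:threshold} confines the transition of $N(n,m)/d_n$ to a window of bounded width around $m=c_*n$, but does not describe the ratio inside that window.

\appendix

\section{Proof of the codimension bound for singular polynomials}

The codimension of the set of all matrix polynomials of bounded rank and degree is known \cite{DD}. We need a version that also accounts for the structure at one point.

\begin{theorem}\label{thm:codim}
Let $s\ge1$, and fix $\delta_1,\dots,\delta_s$ with $\delta_s=\infty$. Consider the $s\times s$ matrix polynomials $B(z)$ of degree at most $m$ whose $l\times l$ minors have least order of vanishing $\delta_l$ at $z=0$, for each $l$. If there are any, they form a set of codimension at least $sm+1+\sum_{l=1}^{s-1}\min\{m,\delta_l\}$.
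\end{theorem}
\begin{proof}
The rank $\rho<s$ of $B$ over $\C(z)$ is the last index with $\delta_\rho<\infty$. If $\rho=0$, the codimension is $s^2(m+1)\ge(2s-1)m+1$, as required. Let $\rho\ge1$. By the Smith form at $z=0$, there are integers $0\le e_1\le\dots\le e_\rho$ with $\delta_l=e_1+\dots+e_l$ for $l\le\rho$. We count parameters in three steps, using the properties of minimal bases \cite{For}.

\emph{The column space.} Let $F(z)$ be an $s\times\rho$ minimal basis of the column space of $B$ over $\C(z)$, and let $b\le\rho m$ be the sum of its column degrees. It suffices to consider one value of $b$. The possible column spaces correspond to maps ${\mathbb P}^1\to{\rm Gr}(\rho,s)$ of degree $b$. These form a variety of dimension $sb+\rho(s-\rho)$ \cite{Str}.

\emph{The structure at zero.} Fix the column space and $F$. Then $B=FG$ with $G$ polynomial. Since $F(0)$ has full column rank, $G$ has the same exponents $e_a$ at zero as $B$. Choose $e>e_\rho$, and let $\Lambda\subseteq\C[z]^\rho$ be the module generated by $z^e\C[z]^\rho$ and the columns of $G$. It has codimension $\delta_\rho$.

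Modulo $z^e$, the module $\Lambda$ lies in the orbit of $\bigoplus_az^{e_a}\C[z]$ under ${\rm GL}_\rho(\C[z]/(z^e))$. The stabilizer of the latter module consists of the matrices whose $(a',a)$ entry is divisible by $z^{e_{a'}-e_a}$ for all $a<a'$. Hence $\Lambda$ depends on at most $\sum_{a<a'}(e_{a'}-e_a)$ parameters.

\emph{The columns.} Fix $\Lambda$ as well. The module $F\Lambda$ has a column reduced basis, with column degrees $\beta_1,\dots,\beta_\rho$. Their sum is the largest degree of a maximal minor of that basis, which is $b+\delta_\rho$. The elements of $F\Lambda$ of degree at most $m$ are the combinations of the basis vectors with polynomial coefficients of degrees at most $m-\beta_a$. They include the columns of $B$, which have rank $\rho$, so $\beta_a\le m$ for every $a$. Each of the $s$ columns of $B$ thus lies in a fixed vector space of dimension $\rho(m+1)-b-\delta_\rho$.

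Adding the three contributions and subtracting from $s^2(m+1)$, we find that the codimension is at least
\[
(s-\rho)(sm+s-\rho)+\sum_{a=1}^\rho(s+\rho+1-2a)\,e_a .
\]
The first term is at least $sm+1+(s-1-\rho)m$. As $s>\rho$, the second is at least $\sum_a(\rho+1-a)e_a=\sum_{l\le\rho}\delta_l$. The claim follows.
\end{proof}

\section{Proof of the concentration of the Legendre ensemble}

The fluctuation estimate below uses the usual expansion of linear statistics in Chebyshev polynomials (see \cite{Joh}).

\begin{theorem}\label{thm:rigid}
For every $n$, the Legendre ensemble satisfies
\[
\E\max_{1\le l\le n}\big|l-S_l(x)-n\Phi(l/n)\big|\le5 .
\]
\end{theorem}
\begin{proof}
Let $Q$ be the orthogonal projector of $L^2[0,1]$ onto the polynomials of degree less than $n$. The ensemble is the determinantal process with kernel $Q$ \cite[Section 4.2]{AGZ}. So for a bounded real function $\phi$, identified with its multiplication operator,
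\[
\E\sum_a\phi(x_a)={\rm tr}(Q\phi Q),\qquad {\rm Var}\sum_a\phi(x_a)=\|(I-Q)\phi Q\|_F^2 .
\]
The compression of multiplication by $x$ to the range of $Q$ has as its eigenvalues the zeros $\zeta_1>\dots>\zeta_n$ of the $n$th Legendre polynomial on $[0,1]$. For $y\in[0,1]$ put $\phi_y(x):=(x-y)_+$.

\emph{The mean.} Let $A$ be multiplication by $x-y$, and let $\|\cdot\|_1$ be the trace norm. The operator $(I-Q)AQ$ has rank one and norm at most one. Therefore
\[
\|QAQ\|_1\le{\rm tr}(Q|A|Q)\le\big\||A|Q\big\|_1=\|AQ\|_1\le\|QAQ\|_1+1 ,
\]
where the first inequality follows by taking the trace in an eigenbasis of $QAQ$. Now $\|QAQ\|_1=\sum_a|\zeta_a-y|$ and $\phi_y=(A+|A|)/2$. Hence
\[
\Big|\E\sum_a\phi_y(x_a)-\sum_a\phi_y(\zeta_a)\Big|\le\frac12\qquad\text{for all } y .
\]

\emph{The fluctuations.} Substitute $x=\cos^2(\theta/2)$. As a function of $\theta$, $\phi_y$ is even and continuous, and its derivative has total variation at most $3$ over a period. Its $k$th cosine coefficient is thus at most $3/(\pi k^2)\le k^{-2}$ in modulus for $k\ge1$, uniformly in $y$.

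The function $\cos k\theta$ is a polynomial of degree $k$ in $x$, bounded by one. So $(I-Q)\cos(k\theta)\,Q$ has rank at most $k$ and norm at most one, and the corresponding variance is at most $k$. It follows that
\[
\E\sup_y\Big|\sum_a\phi_y(x_a)-\E\sum_a\phi_y(x_a)\Big|\le\sum_{k\ge1}k^{-3/2}<3 .
\]

\emph{The partial sums.} For every $x\in[0,1]^n$ we have $S_l(x)=\min_{0\le y\le1}\big(ly+\sum_a\phi_y(x_a)\big)$. The two estimates above therefore give $\E\max_l|S_l(x)-S_l(\zeta)|\le7/2$.

Write $\zeta_a=\cos^2(\theta_a/2)$. Bruns's inequalities \cite[Theorem 6.21.2]{Sze} state that $(a-\frac12)\pi<(n+\frac12)\theta_a<a\pi$, so $(a-1)\pi/n<\theta_a<a\pi/n$. Thus
\[
l-S_l(\zeta)=\sum_{a\le l}\sin^2(\theta_a/2)
\]
is $n$ times a Riemann sum for $\Phi(l/n)$. The integrand is monotone with values in $[0,1]$, so this sum differs from $n\Phi(l/n)$ by at most one.
\end{proof}

\end{document}
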